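# How Much of a Profile of Coalitional Rankings Survives Cutting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki's cut equivalence says that the ranking of individuals should not change when a ranking of coalitions is cut in two, or when two rankings are joined at a common end. We ask how much information this axiom alone destroys. We consider a fixed number $n$ of criteria that rank all coalitions of $m$ individuals strictly, independently and uniformly at random, and we let $m\to\infty$. The answer changes abruptly between two and three criteria. For $n=2$, the expected number of such profiles equivalent to the given one tends to $1.2301\ldots$, and every solution agrees with a cut-equivalent one on more than 76% of profiles in the limit. For $n\ge3$, the number is typically exponential in the number of coalitions. Every neutral cut-equivalent solution is then noise sensitive under Gaussian measurement error. Moreover, no cut-equivalent solution asymptotically beats a coin toss at following a unanimous verdict of the Borda rule, CP majority or the ordinal Banzhaf index. Lex-cel is far more resistant: we determine the best limiting accuracy with which its unanimous verdicts can be followed, and we give a solution that attains it.

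## 1 Introduction

We study the ranking of individuals from several rankings of their coalitions, one for each criterion. Suzuki [1] recently introduced this model, together with an axiom that has no counterpart for a single ranking. If one ranking ends with the coalition with which another begins, the two may be joined, and *cut equivalence* (CUT) requires the social ranking to stay the same. Each such step looks harmless. A sequence of steps, however, can move pieces from one criterion to another.

**Example 1.** Four researchers are evaluated by two criteria:

$$\pi:\begin{cases}\{3\}\succ\{1\}\succ\{4\}\succ\{2\}\succ\{3,4\}\succ\{1,2\}\\ \{3,4\}\succ\{1\}\succ\{1,2\}\succ\{2\}\succ\{3\}\succ\{4\}.\end{cases}$$

Cutting both rankings into consecutive pairs and joining the ten pairs differently gives

$$\pi':\begin{cases}\{3\}\succ\{4\}\succ\{2\}\succ\{3,4\}\succ\{1\}\succ\{1,2\}\\ \{3,4\}\succ\{1,2\}\succ\{2\}\succ\{3\}\succ\{1\}\succ\{4\}.\end{cases}$$

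Both criteria favor $1$ over $2$ in $\pi$, and both favor $2$ over $1$ in $\pi'$. Yet CUT requires the same outcome.

Is this example exceptional or typical? We answer this question for $n$ independent, uniformly random strict rankings of all coalitions of a large population. There are three main findings.

1. With two criteria, little is lost. Most profiles can be recovered from their pieces, and the Pareto-extension Lex-cel (PEL) of [1] can be made to satisfy CUT by changing it on a vanishing fraction of these profiles (Theorems 1 and 2).
2. With three or more criteria, even the weak form of CUT rules out robustness. For every neutral solution, an arbitrarily small fixed measurement error makes the verdict on a pair asymptotically uncorrelated with the error-free verdict. Unanimous verdicts of the Borda rule, CP majority and the ordinal Banzhaf index are, in the limit, reversed as often as they are followed (Theorem 3).
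3. Unanimous Lex-cel verdicts largely survive for $n\ge3$, but not entirely. The least possible limiting error is positive and at most $2^{-n-1}$. It is attained by a new solution, *random-walk Lex-cel* (Theorem 4).

**Related literature.** Social ranking goes back to [2, 3]. We use Lex-cel [4], CP majority [5], the ordinal Banzhaf index [6] and the Borda rule [7]. The closest work is [1]. Its Theorems 1, 2 and 4 are impossibilities that combine CUT, or its weak form, with a consistency or independence axiom, and they do not say how many profiles are affected. We assume no such axiom. The appendix of [1] introduces the neighboring graph and proves that a single ranking can be recovered from its pieces. Our Theorem 1 treats that recovery problem for several rankings.

Noise sensitivity is due to Benjamini, Kalai and Schramm [8], and Kalai [9] studied it in social choice.

In graph terms, we study the Hamilton decompositions of a union of random directed Hamilton cycles. Kim and Wormald [10] proved the existence of Hamilton decompositions in random undirected regular graphs of even degree. For two random directed cycles, Kostenko and Nikolaev [11] found a second decomposition in 194 of 1000 computer trials. Theorem 1 bounds this proportion by $0.231$ in the limit. The growth rate $(n!)^2/n^n$ below is familiar from edge colorings of regular bipartite graphs [12, 13]. Our proofs use the sharp permanent inequality of Bristiel and Caputo [14], which improves that of Carlen, Lieb and Loss [15], and a standard planting argument (cf. [16]).

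**Roadmap of the paper.** Section 2 sets up the model. Section 3 establishes the threshold between two and three criteria, and Section 4 treats Lex-cel. Section 5 concludes. The theorems are proved in Appendix A, and Appendix B examines their assumptions.

## 2 Model

### 2.1 Basic model

We follow [1]. Let $X=\{1,2,\dots\}$ be the set of individuals, and write $[m]=\{1,\dots,m\}$. A *coalition* is a finite subset of $X$. A *power relation* is a weak order $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$ on a finite set of coalitions, where the $\Sigma_k$ are its indifference classes. A *profile* is a finite multiset of power relations.

A *social ranking solution* (SRS) $R$ assigns to each profile $\pi$ a complete binary relation $R_\pi$ on $X$, with asymmetric part $P_\pi$. It satisfies *neutrality* (NT) if it commutes with permutations of $X$. Its *verdict* $f_R(\pi)$ is $1$ if $1P_\pi2$, is $-1$ if $2P_\pi1$, and is $0$ otherwise.

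A profile is *strict* if its members are linear orders on nonempty sets. It is *full* if it consists of $n\ge1$ linear orders on $2^M$, for one finite set $M\subseteq X$ with $|M|\ge2$.

Given one linear order on $2^M$, the following rules compare individuals $x$ and $y$.

- *Lex-cel* favors the member of $\{x,y\}$ that belongs to the best coalition containing exactly one of them.
- The *Borda rule* uses the scores $\sum_{S\ni x}|\{T:S\succ T\}|$.
- *CP majority* takes the majority of the comparisons of $U\cup\{x\}$ with $U\cup\{y\}$, for $U\subseteq M\setminus\{x,y\}$.
- The *ordinal Banzhaf index* scores $x$ by the number of $S\not\ni x$ with $S\cup\{x\}\succ S$, minus the number with $S\succ S\cup\{x\}$.

The *Pareto extension* of a rule puts $x$ strictly above $y$ exactly when some criterion does so and none does the reverse. For Lex-cel this is PEL. The *total Borda rule* adds the Borda scores over the criteria. We need these solutions only on full profiles, and we extend them neutrally elsewhere.

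### 2.2 Inter-profile axioms

Let $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$, and let $\Gamma_1\cup\Gamma_2=\Sigma_k$ with $\Gamma_1\cap\Gamma_2\ne\emptyset$. The two power relations

$$\Sigma_1\succ\dots\succ\Sigma_{k-1}\succ\Gamma_1\qquad\text{and}\qquad\Gamma_2\succ\Sigma_{k+1}\succ\dots\succ\Sigma_l$$

form a *cut* of $\succsim$. The cut is *clear* if $\Gamma_1=\Gamma_2$.

**Definition 1** ([1]). An SRS satisfies CUT [resp. WCUT] if its value does not change when a member of a profile is replaced with the two parts of a cut [resp. clear cut].

Two profiles are *equivalent* if one is obtained from the other by finitely many cuts and inverse cuts. Let $O(\pi)$ be the set of full profiles equivalent to $\pi$. Extending the terminology of [1], we call them the *origins* of $\pi$.

The *neighboring graph* of a strict profile has the coalitions that appear in it as vertices. It has one arc $S\to T$ for each occurrence of $S$ immediately above $T$. Unlike [1], we keep the multiplicities of arcs.

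**Lemma 1.** *A profile equivalent to a strict profile is strict, and every cut of a linear order is clear. Two strict profiles are equivalent if and only if they have the same neighboring graph.*

*Proof.* In a cut, $\Sigma_k$ is a singleton if and only if both $\Gamma_1$ and $\Gamma_2$ are, and then the three sets coincide. This proves the first sentence.

Cuts preserve the neighboring graph. Conversely, cut a strict profile into relations with at most two coalitions. A relation consisting of $S$ alone can be absorbed into any other piece containing $S$. After all such absorptions, the pieces are exactly the arcs and the isolated vertices of the graph. ∎

By counting vertices and arcs, all origins of a full profile have the same $M$ and the same $n$.

### 2.3 Random profiles and noise

Throughout, $n$ is fixed and limits are taken as $m\to\infty$, unless stated otherwise. For $i\in[n]$ and $S\subseteq[m]$, let the performances $g_i(S)$ be independent standard Gaussian variables. Criterion $i$ ranks the coalitions by decreasing $g_i$. From now on, $\pi$ denotes the resulting full profile. Its members are independent and uniformly distributed.

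For $0<\varepsilon<1$, let $\pi^\varepsilon$ be the profile obtained in the same way from $\sqrt{1-\varepsilon^2}\,g+\varepsilon\tilde g$, where $\tilde g$ is an independent copy of $g$. We write $\Phi$ for the standard Gaussian distribution function.

**Definition 2.** For the given $n$, an SRS $R$ is

- *noise stable* if $\lim_{\varepsilon\to0}\limsup_m\mathbb P\big(f_R(\pi)\ne f_R(\pi^\varepsilon)\big)=0$;
- *noise sensitive* if $\mathbb E[f_R(\pi)f_R(\pi^\varepsilon)]\to0$ for every $\varepsilon\in(0,1)$.

**Definition 3.** The *accuracy* of $R$ with respect to an SRS $F$ with $\mathbb E|f_F(\pi)|>0$ is

$$\operatorname{acc}(R,F):=\frac12+\frac{\mathbb E[f_R(\pi)f_F(\pi)]}{2\,\mathbb E|f_F(\pi)|}.$$

This is the probability that $R$ follows the verdict of $F$, given that this verdict is strict, when ties of $R$ are broken by a fair coin.

**Proposition 1.** *The Pareto extensions of the Borda rule, CP majority and the ordinal Banzhaf index are noise stable, and their verdicts are strict with probability tending to $2^{1-n}$. The total Borda rule is noise stable, and its verdict is strict with probability tending to $1$.*

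*Proof.* For each rule, the margin of $1$ over $2$ under criterion $i$ is a positive multiple of

$$\sum_{U\subseteq\{3,\dots,m\}}\psi\big(g_i(U),\,g_i(U\cup\{1\}),\,g_i(U\cup\{2\}),\,g_i(U\cup\{1,2\})\big)+E_i,$$

where $\mathbb E E_i^2=O(1)$. For CP majority, take $\psi(a,b,c,d)=\operatorname{sgn}(b-c)$. For the ordinal Banzhaf index, take

$$\psi=\operatorname{sgn}(b-a)+\operatorname{sgn}(d-c)-\operatorname{sgn}(c-a)-\operatorname{sgn}(d-b).$$

In both cases $E_i=0$.

For the Borda rule, take $\psi=\Phi(b)-\Phi(c)$. Then $E_i=\sum_U(e_{U\cup\{1\}}-e_{U\cup\{2\}})$, where

$$e_S:=2^{-m}|\{T:g_i(T)<g_i(S)\}|-\Phi(g_i(S)).$$

The $e_S$ are exchangeable and have second moment $O(2^{-m})$. Hence the summands of $E_i$ are orthogonal, and $\mathbb EE_i^2=O(1)$.

In each case $\psi$ is bounded and has mean zero and positive variance. By the central limit theorem, the normalized margins at $\pi$ and $\pi^\varepsilon$ converge to a centered Gaussian pair, independently over $i$. The correlation of this pair tends to $1$ as $\varepsilon\to0$. All assertions follow. ∎

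## 3 Two criteria versus three

### 3.1 The number of origins

Let

$$\theta:=\frac1e\Bigg(1+\sum_{i,j\ge0}\Big(\frac{i!\,j!}{(i+j+1)!}\Big)^2\Bigg)=1.2301\ldots$$

**Theorem 1.**

1. *If $n=2$, then $\mathbb E|O(\pi)|\to\theta$. In particular, $\liminf_m\mathbb P(O(\pi)=\{\pi\})\ge2-\theta>0.76$.*
2. *If $n\ge3$, then $2^{-m}\log|O(\pi)|\to\log\big((n!)^2/n^n\big)>0$ in probability.*

### 3.2 A possibility for two criteria

For an SRS $F$, define $F^\circ$ as follows. If a profile has at least one origin and $F$ takes the same value at all of them, then $F^\circ$ takes that value. Otherwise $F^\circ$ declares all individuals indifferent. By construction, $F^\circ$ satisfies CUT on the whole domain. It inherits each of NT, transitivity and quasi-transitivity from $F$.

**Theorem 2.** *Let $n=2$. For every SRS $F$, we have $\liminf_m\mathbb P(F^\circ_\pi=F_\pi)\ge2-\theta$. For $F=\mathrm{PEL}$, we have $\mathbb P(F^\circ_\pi=F_\pi)=1-O(m^22^{-m})$.*

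These equalities concern the entire social ranking, not just one pair.

### 3.3 An impossibility for three or more criteria

**Theorem 3.** *Let $n\ge3$, and let $R$ satisfy WCUT.*

1. *If $R$ satisfies NT, then $R$ is noise sensitive.*
2. *If $F$ satisfies NT and is noise stable, then $\mathbb E[f_R(\pi)f_F(\pi)]\to0$.*

Statement 2 assumes nothing about $R$ beyond WCUT. Taking $F=R$ gives the first corollary below, and Proposition 1 gives the second.

**Corollary 1.** *Let $n\ge3$. A noise stable SRS that satisfies NT and WCUT declares individuals $1$ and $2$ indifferent with probability tending to $1$.*

**Corollary 2.** *Let $n\ge3$, and let $F$ be the Pareto extension of the Borda rule, of CP majority or of the ordinal Banzhaf index. Then $\operatorname{acc}(R,F)\to1/2$ for every $R$ satisfying WCUT.*

Behind these results is the following fact. In a randomly chosen origin of $\pi$, the relative positions of a typical coalition are asymptotically independent of its relative positions in $\pi$, although the two profiles consist of exactly the same consecutive pairs.

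## 4 Extending Lex-cel

### 4.1 Random-walk Lex-cel

The neighboring graph typically reveals the top coalitions. It does not reveal which of the $n$ arcs leaving a coalition continues a given criterion. The following solution treats these arcs as equally likely.

**Definition 4.** Given a strict profile, start $\max\{\operatorname{outdeg}S-\operatorname{indeg}S,\,0\}$ independent walks at each vertex $S$ of its neighboring graph. Each walk repeatedly follows a uniformly random outgoing arc, and it stops if there is none.

A walk *supports $x$ against $y$* if it meets a coalition containing exactly one of $x$ and $y$, and the first such coalition contains $x$. The starting vertex counts. Let $u(x,y)$ be the probability that all walks support $x$ against $y$.

*Random-walk Lex-cel* $R^{RW}$ ranks $x$ at least as high as $y$ if and only if $u(x,y)\ge u(y,x)$. At profiles that are not strict, it declares all individuals indifferent.

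This solution satisfies NT and, by Lemma 1, CUT. It coincides with Lex-cel on every single linear order with at least two coalitions.

### 4.2 Optimality

Mark the vertices of the infinite rooted $n$-ary tree independently with $1$, $-1$ and $0$, with probabilities $1/4$, $1/4$ and $1/2$. Given the marks, let $\zeta$ be the expected value of the first nonzero mark on a uniformly random ray from the root. For independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$, put

$$\epsilon_n:=\frac12\,\mathbb E\min\Big\{\prod_i(1+\zeta_i),\ \prod_i(1-\zeta_i)\Big\}.$$

**Theorem 4.** *Let $n\ge3$. Every $R$ satisfying WCUT has*

$$\limsup_m\operatorname{acc}(R,\mathrm{PEL})\le1-\epsilon_n,$$

*and $\operatorname{acc}(R^{RW},\mathrm{PEL})\to1-\epsilon_n$. Moreover, $0<\epsilon_n\le2^{-n-1}$, and $2^n\epsilon_n\to\Phi(-1/\sqrt2)=0.2397\ldots$ as $n\to\infty$.*

### 4.3 Discussion

With three criteria, a solution satisfying CUT can follow unanimous Lex-cel verdicts with limiting accuracy at least $15/16$. For unanimous Borda verdicts the limit is $1/2$. The reason is that Lex-cel usually reads only a few coalitions near the top, and each step down from the top loses a bounded amount of information. The other three rules depend on positions throughout the ranking.

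Theorems 3 and 4 together also show that PEL is not noise stable for $n\ge3$. The optimality in Theorem 4 concerns pairwise verdicts, and we do not claim that $R^{RW}$ is transitive.

## 5 Conclusion

The following table summarizes the limiting behavior for independent, uniformly random strict rankings of all coalitions.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| Number of origins | mean $1.2301\ldots$ | $\big((n!)^2/n^n\big)^{(1+o(1))2^m}$ |
| Pareto extensions of Borda, CP majority and ordinal Banzhaf | reproducible under CUT with probability above $0.76$ | accuracy $1/2$ under WCUT |
| PEL | reproducible under CUT with probability $1$ | best accuracy $1-\epsilon_n$ under WCUT |
| Do NT and WCUT imply noise sensitivity? | no (Appendix B) | yes |

Our proofs use the independence of the criteria and the absence of ties. We leave open how strongly three criteria must be correlated before some information about Borda verdicts survives cutting.

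## Appendix A. Proofs of the theorems

Let $V:=2^{[m]}\cup\{*\}$ and $N:=|V|=2^m+1$. We identify a linear order on $2^{[m]}$ with the $N$-cycle on $V$ that runs from $*$ through the coalitions, best to worst, and back to $*$. Our random profile then comes from a uniform element $\sigma=(\sigma_1,\dots,\sigma_n)$ of the set $\mathcal H$ of $n$-tuples of $N$-cycles.

Let $G=G(\sigma)$ be the multigraph with arcs $v\to\sigma_i(v)$. All its in-degrees and out-degrees equal $n$, so $G$ and the neighboring graph determine each other. By Lemma 1, the origins of $\pi$ correspond to the unordered tuples with graph $G$. Also by Lemma 1, **the verdict of any SRS satisfying WCUT is a function of $G$.**

### A.1 Two criteria: Theorem 1(1) and Theorem 2

Call $U\subseteq V$ a *switch* if exchanging $\sigma_1(v)$ and $\sigma_2(v)$ for all $v\in U$ gives two $N$-cycles. A switch is *reduced* if it is contained in $V_0:=\{v:\sigma_1(v)\ne\sigma_2(v)\}$. Let $X_k$ and $X'_k$ count the switches and the reduced switches of size $k$.

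**Step 1. A character sum.** For $\gamma\in\mathfrak S_t$, let $\varphi(\gamma)$ be the probability that $\tau\gamma$ is a $t$-cycle, where $\tau$ is a uniform $t$-cycle. The classical formula for products of two long cycles [17] reads

$$\varphi(\gamma)=\frac1t\sum_{j=0}^{t-1}\binom{t-1}{j}^{-1}\chi_j(\gamma),$$

where $\chi_j$ is the irreducible character of shape $(t-j,1^j)$. By orthogonality,

$$a_t:=\frac1{t!}\sum_{\gamma\in\mathfrak S_t}\varphi(\gamma)^2=\frac1{t^2}\sum_{j=0}^{t-1}\binom{t-1}{j}^{-2}\le\frac9{4t^2}.$$

Define $\lambda_t$ like $a_t$, but sum only over $\gamma$ without fixed points. Put $a_0=\lambda_0=1$.

Deleting a fixed point of $\gamma$ does not change $\varphi(\gamma)$, as one sees by deleting the same point from the cycle $\tau$. Hence $a_t=\sum_{j=0}^t\lambda_{t-j}/j!$, and so

$$\sum_{t\ge0}\lambda_t=\frac1e\sum_{t\ge0}a_t=\theta.$$

**Step 2. Counting switches.** Let $1\le k<N$. A triple $(\sigma_1,\sigma_2,U)$, where $U$ is a switch of size $k$, is specified by $U$, the set $W=\sigma_1(U)=\sigma_2(U)$, and the restrictions

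$$A_1,A_2:U\to W,\qquad B_1,B_2:V\setminus U\to V\setminus W.$$

The requirement is that all four permutations $A_i\cup B_j$ are $N$-cycles. This forces $t:=|U\setminus W|\ge1$. Given $t$, there are $\binom Nk\binom kt\binom{N-k}t$ choices of $(U,W)$.

Since $A_i$ contains no cycle, it consists of $t$ disjoint paths from $U\setminus W$ to $W\setminus U$ that cover $U\cap W$. These paths induce a bijection $\hat A_i:U\setminus W\to W\setminus U$. Inserting the elements of $U\cap W$ one at a time shows that each bijection arises from $(k-1)!/(t-1)!$ choices of $A_i$. Similarly, $B_j$ induces a bijection $\hat B_j:W\setminus U\to U\setminus W$, and each arises from $(N-k-1)!/(t-1)!$ choices.

Now $A_i\cup B_j$ is an $N$-cycle if and only if $\hat B_j\hat A_i$ is a $t$-cycle. Given $\hat A_1$ and $\hat A_2$, a uniform $\hat B_j$ satisfies its two conditions with probability $\varphi(\hat A_1^{-1}\hat A_2)/t$. So there are $(t!)^4a_t/t^2$ valid quadruples of induced bijections. Multiplying these counts and dividing by $((N-1)!)^2$ gives

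$$\mathbb EX_k=\Big(\frac N{k(N-k)}\Big)^2\sum_{t\ge1}\frac{\binom kt\binom{N-k}t}{\binom Nk}\,t^2a_t. \tag{1}$$

The hypergeometric weights sum to at most $1$. Therefore

$$\mathbb EX_k\le 9/k^2\qquad(1\le k\le N/2). \tag{2}$$

For fixed $k$, the terms with $t<k$ in (1) tend to $0$. When $t=k$, the switch is reduced exactly when $\hat A_1^{-1}\hat A_2$ has no fixed point. Hence $\mathbb EX'_k\to\lambda_k$.

**Step 3. Proof of Theorem 1(1).** The origins correspond to the unordered pairs $\{U,V_0\setminus U\}$ of reduced switches. Thus

$$|O(\pi)|\le1+\sum_{1\le k\le N/2}X'_k.$$

For fixed $k_0$, we also have $|O(\pi)|\ge1+\sum_{1\le k\le k_0}X_k'$ unless $|V_0|\le2k_0$. This exceptional event has vanishing probability, since $\mathbb E|V\setminus V_0|=N/(N-1)$, and on it the last sum is at most $4^{k_0}$.

By (2) and dominated convergence, $\mathbb E|O(\pi)|\to\sum_{k\ge0}\lambda_k=\theta$. Finally, $\mathbb P(|O(\pi)|>1)\le\mathbb E|O(\pi)|-1$. ∎

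**Step 4. Proof of Theorem 2.** The first assertion follows from Step 3.

For the second, let $V_1$ be the union of all switches of size at most $N/2$. Every origin is obtained from such a switch, and (2) gives $\mathbb E|V_1|=O(m)$. The law of $\sigma$ is invariant under relabeling $V$, and $\sigma_i^t$ is a bijection. Hence $\mathbb P(\sigma_i^t(*)\in V_1)=\mathbb E|V_1|/N$. It follows that, with probability $1-O(m^22^{-m})$, all origins have the same two lists of top $m$ coalitions.

For a given criterion and a given pair in $[m]$, the probability that none of the top $m$ coalitions contains exactly one member of the pair is at most $2^{-m}$. So, with probability $1-O(m^22^{-m})$, the two lists determine all Lex-cel comparisons within $[m]$. Comparisons involving individuals outside $[m]$ are the same at every origin. ∎

### A.2 Decoupling two origins, and Theorem 1(2)

From now on, $n\ge3$. Put $C:=(n!)^2/n^n>1$.

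Regard $i$ as the color of the arc $v\to\sigma_i(v)$. For $\alpha=(\alpha_v)\in\mathfrak S_n^V$, define the recolored tuple $\sigma'$ by

$$\sigma'_{\alpha_v(i)}(v)=\sigma_i(v).$$

Call $(\sigma,\alpha)$ *admissible* if both $\sigma$ and $\sigma'$ belong to $\mathcal H$.

Let $Y(G)$ be the number of tuples in $\mathcal H$ with graph $G$. Let $\omega(G)$ be the product of the factorials of the arc multiplicities of $G$. Then $\sigma$ has exactly $Z:=\omega(G)Y(G)$ admissible recolorings, and we choose $\alpha$ uniformly among them. Given $G$, the tuples $\sigma$ and $\sigma'$ are independent and identically distributed.

**Lemma 2.** *For every $z>0$, we have $\mathbb P(Z<z)\le zN^nC^{-N}$. Consequently, for fixed $\delta>0$, any set of at most $(N!)^nC^Ne^{-\delta N}$ admissible pairs has probability $o(1)$.*

*Proof.* Give each vertex $n$ outgoing and $n$ incoming half-arcs. There are $(nN)!$ ways to match them, and each multigraph $G$ arises from $(n!)^{2N}/\omega(G)$ of these. Therefore

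$$\mathbb P(Z<z)\le\frac z{|\mathcal H|}\sum_G\frac1{\omega(G)}\le\frac{z\,(nN)!}{((N-1)!)^n(n!)^{2N}}\le zN^nC^{-N},$$

where we used $(nN)!\le n^{nN}(N!)^n$. An admissible pair with $Z\ge z$ has probability at most $1/(z|\mathcal H|)$. Now take $z=C^Ne^{-\delta N/2}$. ∎

Fix $K\ge1$. If $v=\sigma_i^t(*)$ with $0\le t<N$, let $\ell_i(v):=\lfloor Kt/N\rfloor+1$ be the *grade* of $v$ under criterion $i$. Define $\ell'_j(v)$ in the same way from $\sigma'_j$.

Define $\beta_v$ by $\beta_{\sigma_i(v)}(i)=\alpha_v(i)$. It records the recoloring of the arcs entering $v$, and it is a permutation because each $\sigma'_j$ is. The *label* of $v$ is

$$(\alpha_v,\beta_v,\ell(v),\ell'(v))\in\Lambda:=\mathfrak S_n^2\times[K]^{2n}.$$

For a probability distribution $\mu$ on $\Lambda$, we denote the coordinates of a random label by $(\alpha,\beta,\ell,\ell')$. Let $\mu_i^+$ be the law of $(\alpha(i),\ell_i,\ell'_{\alpha(i)})$, and let $\mu_i^-$ be the law of $(\beta(i),\ell_i,\ell'_{\beta(i)})$. Call $\mu$ *balanced* if $\mu_i^+=\mu_i^-$ for all $i$ and each of the $2n$ grades is uniform on $[K]$. With $H$ denoting Shannon entropy, put

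$$J(\mu):=\log C-H(\mu)+\sum_iH(\mu_i^+).$$

**Lemma 3.** *If $\mu$ is balanced, then $J(\mu)\ge0$, with equality only if $\mu$ is uniform on $\Lambda$.*

*Proof.* Let $D$ denote relative entropy with respect to the uniform distribution. The chain rule gives $J=J_1+J_2$, where

$$J_1=D(\alpha,\beta)-\sum_iD(\alpha(i)),$$

$$J_2=\sum_iH\big(\ell_i,\ell'_{\alpha(i)}\mid\alpha(i)\big)-H(\ell,\ell'\mid\alpha,\beta).$$

**Step 1.** Let $\kappa:=n\log n/\log n!$. Since $C>1$, we have $\kappa<2$. Bristiel and Caputo [14, Corollary 1.14 and (1.19)] prove that the permanent of a nonnegative $n\times n$ matrix is at most the product of the $\ell^\kappa$-norms of its rows.

Apply this to the entries $x_{ij}=(n\,\mathbb P(\alpha(i)=j))^{1/\kappa}$. The permanent is at most $n^{n/\kappa}=n!$. The Gibbs variational inequality then gives

$$D(\alpha)\ge\mathbb E\log\prod_ix_{i,\alpha(i)}-\log\frac{\operatorname{per}(x)}{n!}\ge\frac1\kappa\sum_iD(\alpha(i)).$$

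The same holds for $\beta$, and $\beta(i)$ has the law of $\alpha(i)$. Since $D(\alpha,\beta)\ge D(\alpha)+D(\beta)$, we obtain

$$J_1\ge(1-\kappa/2)\,D(\alpha,\beta)\ge0. \tag{3}$$

**Step 2.** Subadditivity of entropy and removal of conditioning give $J_2\ge0$. Equality means that, given $(\alpha,\beta)$, the $n$ pairs $(\ell_i,\ell'_{\alpha(i)})$ are independent and the $i$-th pair has a law $\nu_{i,\alpha(i)}$ depending only on $\alpha(i)$. Since $\mu_i^+=\mu_i^-$, equality also gives the same statement with $\beta$ in place of $\alpha$.

**Step 3.** Suppose that $J=0$. By (3), $(\alpha,\beta)$ is uniform on $\mathfrak S_n^2$.

Given $i$ and $j$, condition on a value of $(\alpha,\beta)$ with $\alpha(i)=j\ne\beta(i)$. Then $\ell_i$ and $\ell'_j$ belong to different $\beta$-pairs, so they are independent. Thus every $\nu_{ij}$ is a product measure. Consequently, all $2n$ grades are independent given any value of $(\alpha,\beta)$.

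The conditional law of each grade is a function of $\alpha$ alone, and also a function of $\beta$ alone. It is therefore constant, and hence uniform. ∎

For $r\ge1$, call a vertex $v$ *$r$-persistent* if $\alpha_{\sigma_i^t(v)}(i)=\alpha_v(i)$ for all $i\in[n]$ and $0\le t<r$. In words, each of the $n$ monochromatic paths of $r$ arcs from $v$ remains monochromatic after recoloring.

**Lemma 4.**

1. *For every fixed $K$, the empirical distribution of the labels converges in probability to the uniform distribution on $\Lambda$.*
2. *$\mathbb EZ\le C^Ne^{o(N)}$.*
3. *For every fixed $r$, the probability that $*$ is $r$-persistent tends to $n^{-n(r-1)}$.*

*Proof.* **Step 1.** We count the admissible pairs with a given empirical distribution $\mu$. Along an arc $v\to w$ of old color $i$ and new color $j$, we have

$$(\alpha_v(i),\ell_i(v),\ell'_j(v))=(\beta_w(i),\ell_i(w),\ell'_j(w)),$$

unless one of these two grades changes. There are at most $2nK$ such exceptional arcs. In particular, $\mu$ satisfies the balance equations up to $O(1/N)$.

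There are at most $e^{NH(\mu)}$ choices of labels and $N^{O(1)}$ choices of exceptional arcs. The remaining arcs of color $i$ match tails to heads with the same triple. By Stirling's formula, the number of such matchings is at most

$$\prod_{s\in[n]\times[K]^2}\big(N\mu_i^+(s)\big)!\le N^{O(1)}\,N!\,e^{-NH(\mu_i^+)}.$$

So the number of admissible pairs with empirical distribution $\mu$ is at most

$$N^{O(1)}(N!)^nC^Ne^{-NJ(\mu)}. \tag{4}$$

The function $J$ is continuous on a compact simplex, and every limit of attainable distributions is balanced. By Lemma 3, $J\ge-o(1)$ uniformly over attainable $\mu$. Likewise, for large $N$, $J$ is bounded below by a positive constant on the attainable $\mu$ outside any fixed neighborhood of the uniform distribution.

There are only $N^{O(1)}$ empirical distributions. Thus (4) and Lemma 2 prove statement 1. Summing (4) and dividing by $|\mathcal H|$ proves statement 2.

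**Step 2.** Fix a small $\eta>0$. Consider an assignment $(\alpha_v,\beta_v)_{v\in V}$ whose empirical distribution is within $\eta$ of uniform, and for which

$$M_{ij}:=|\{v:\alpha_v(i)=j\}|=|\{w:\beta_w(i)=j\}|\quad\text{for all }i,j.$$

There are $\prod_{i,j}M_{ij}!$ tuples of permutations in which $\sigma_i$ maps the first of these sets onto the second, for all $i$ and $j$. They include all admissible pairs with this assignment. Choose one of these tuples uniformly, by means of $n^2$ independent uniform bijections.

Expose the $n$ paths from a vertex $v$, one arc at a time. Each step preserves the new color with conditional probability $1/n+O(\eta)+O(1/N)$, apart from an event of probability $O(1/N)$ on which a vertex repeats. So the expected fraction of $r$-persistent vertices is $n^{-n(r-1)}+O(\eta)+O(1/N)$.

Exchanging two images in one bijection changes the number of $r$-persistent vertices by at most $2r$. The martingale that exposes the $nN$ images therefore has increments bounded by $2r$. By Azuma's inequality, the fraction deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2N/(8nr^2))$.

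The count in Step 1 without grades, together with (3), shows that the sum of $\prod M_{ij}!$ over all assignments is at most $N^{O(1)}(N!)^nC^N$. Lemma 2 therefore applies to the admissible pairs that have such a deviation. By statement 1, assignments farther than $\eta$ from uniform have vanishing probability. As $\eta$ is arbitrary, the fraction of $r$-persistent vertices in our random admissible pair tends to $n^{-n(r-1)}$ in probability.

Finally, the law of $(\sigma,\alpha)$ is invariant under all relabelings of $V$, including those that move $*$. This proves statement 3. ∎

*Proof of Theorem 1(2).* Lemma 2, Lemma 4(2) and Markov's inequality give $N^{-1}\log Z\to\log C$ in probability. The expected number of vertices with a multiple outgoing arc is at most $\binom n2N/(N-1)$, so $\mathbb E\log\omega(G)=O(1)$. It remains to note that $Z=\omega Y$ and $Y/n!\le|O(\pi)|\le Y$. ∎

### A.3 Proof of Theorem 3

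We regard verdicts as functions of $g$, and $\|\cdot\|$ denotes the $L^2$-norm. We use three standard facts about Gaussian space [18, Chapter 11].

- Products of normalized Hermite polynomials, called *Hermite monomials* here, form an orthonormal basis.
- If $f^{=k}$ is the part of $f$ of Hermite degree $k$ and $\rho=\sqrt{1-\varepsilon^2}$, then $\mathbb E[f(\pi)f(\pi^\varepsilon)]=\sum_k\rho^k\|f^{=k}\|^2$.
- Every polynomial $p$ of degree at most $d$ satisfies $\|p\|_4\le3^{d/2}\|p\|$.

Let $Qf:=\mathbb E[f\mid G]$. The group of all permutations of the $2^m$ coalitions acts on functions of $g$, and this action commutes with $Q$. Let $\bar f$ be the average of $f$ over this group.

**Lemma 5.** *For every $d$, there is a sequence $\eta_m\to0$ such that $\|Qp\|\le\eta_m\|p\|$ for all polynomials $p$ of degree at most $d$ with $\bar p=0$.*

*Proof.* We may assume $d\ge1$. Implied constants depend only on $n$ and $d$.

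**Step 1. A second copy of the performances.** Construct $g'$ by placing independent Gaussian order statistics along the rankings $\sigma'$. Given $G$, the arrays $g$ and $g'$ are independent and identically distributed. Hence

$$\|Qf\|^2=\mathbb E[f(g)f(g')]. \tag{5}$$

Their joint law is invariant under permutations of the coalitions.

Write $g(S)=(g_1(S),\dots,g_n(S))$. By the Glivenko–Cantelli theorem, $1-\Phi(g_i(S))$ is uniformly close to the relative position of $S$ under criterion $i$, and similarly for $g'$. So Lemma 4(1), applied for every $K$, shows that the empirical distribution of the points $(g(S),g'(S))$ converges weakly, in probability, to the standard Gaussian law on $\mathbb R^{2n}$.

For a Hermite monomial $h$ on $\mathbb R^n$, put

$$\Delta_h:=2^{-m}\sum_Sh(g(S))\,h(g'(S)).$$

By Hölder's inequality, the summands and $\Delta_h$ are bounded in every $L^b$ with $b<\infty$. If $h$ is nonconstant, truncation gives $\Delta_h\to0$ in probability, and hence in every such $L^b$.

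**Step 2. Reduction to boundedly many coalitions.** Among the polynomials in the lemma, those that maximize $\|Qp\|/\|p\|$ form, together with $0$, a permutation-invariant subspace $\mathcal E$. It is the top eigenspace of an invariant quadratic form. Choose a unit vector $p\in\mathcal E$ that changes sign under as many disjoint transpositions $\tau_1,\dots,\tau_k$ of coalitions as possible.

We have $k\ge1$. Indeed, a nonzero $p_0\in\mathcal E$ is not invariant, so $p_0-\tau p_0\ne0$ for some transposition $\tau$. We also have $k\le d$, because every Hermite monomial in $p$ must involve a coalition moved by each $\tau_j$.

Let $\mathcal A=\{S_1,\dots,S_{2k}\}$ be the set of moved coalitions. If $\tau$ transposes two coalitions outside $\mathcal A$, then $p-\tau p=0$ by the maximality of $k$. Therefore

$$p=\sum_qq\,s_q,$$

where $q$ ranges over the $O(1)$ nonconstant Hermite monomials of degree at most $d$ in the variables of $\mathcal A$. Each $s_q$ is a polynomial of degree at most $d$ in the other variables. It is symmetric in the coalitions outside $\mathcal A$, and $\|s_q\|\le1$.

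It suffices to show that $\|Q(qs)\|\to0$, uniformly over all such $q$ and $s$.

**Step 3. Symmetrizing $s$.** By symmetry, the Hermite monomials of $s$ that involve a given coalition have total squared weight at most $d/(2^m-2k)$. For any permutation $\tau$ of the coalitions, $s$ and $\tau s$ have equal coefficients on the monomials avoiding $\mathcal A\cup\tau\mathcal A$. Thus

$$\|s-\tau s\|^2\le\frac{4kd}{2^m-2k}.$$

Averaging over $\tau$ gives $\|s-\bar s\|=O(2^{-m/2})$. Hence

$$\|q(s-\bar s)\|\le\|q\|_4\|s-\bar s\|_4=O(2^{-m/2}).$$

**Step 4. Conclusion.** Write $q=\prod_{t=1}^{2k}h_t(g(S_t))$. By (5), invariance and Hölder's inequality,

$$\|Q(q\bar s)\|^2=\mathbb E\big[\bar s(g)\,\bar s(g')\,\Delta\big]\le3^d\|\Delta\|,$$

where $\Delta$ is the average of $\prod_th_t(g(T_t))h_t(g'(T_t))$ over all tuples $(T_1,\dots,T_{2k})$ of distinct coalitions.

Allowing repeated coalitions changes this average by $O(2^{-m})$ in $L^2$ and turns it into $\prod_t\Delta_{h_t}$. At least one $h_t$ is nonconstant. Step 1 now gives $\|\Delta\|\to0$. ∎

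*Proof of Theorem 3.* The verdict $f$ of a neutral SRS changes sign under the permutation of coalitions induced by exchanging individuals $1$ and $2$. The same is true of its part $f^{\le d}$ of degree at most $d$. So $f^{\le d}$ has average zero, and Lemma 5 applies to it. By WCUT, $Qf_R=f_R$.

For statement 1, we have

$$\|f_R^{\le d}\|^2=\langle f_R,\,Q(f_R^{\le d})\rangle\le\eta_m.$$

Hence $0\le\mathbb E[f_R(\pi)f_R(\pi^\varepsilon)]\le\eta_m+\rho^d$. Let $m\to\infty$, and then let $d\to\infty$.

For statement 2, we have $|\langle f_R,f_F\rangle|\le\|Qf_F\|\le\eta_m+\|f_F^{>d}\|$. Moreover,

$$(1-\rho^d)\,\|f_F^{>d}\|^2\le\tfrac12\,\mathbb E\big(f_F(\pi)-f_F(\pi^\varepsilon)\big)^2\le2\,\mathbb P\big(f_F(\pi)\ne f_F(\pi^\varepsilon)\big).$$

Let $m\to\infty$, then $d\to\infty$, and finally $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4

Let $f:=f_{\mathrm{PEL}}$ and $b:=u(1,2)-u(2,1)$, so that $f_{R^{RW}}=\operatorname{sgn}b$. The Lex-cel verdicts of the $n$ criteria are independent fair signs. Hence $\mathbb E|f|=2^{1-n}$.

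**Step 1. The top segments given $G$.** Fix $r\ge2$. Let $\mathcal T$ be the event that the directed walks in $G$ of length at most $r$ from $*$, viewed as sequences of arcs, have distinct endpoints. Then $\mathbb P(\mathcal T)\to1$, because only boundedly many arcs need to be exposed and each new head is uniform among $N-O(1)$ vertices.

Let $\xi$ be the set of the $n$ lists of top $r$ coalitions in $\sigma$, and define $\xi'$ in the same way from $\sigma'$. On $\mathcal T$, the graph $G$ offers $L:=n^{n(r-1)}$ candidates for $\xi$, one for each choice of a path from each top coalition. Also on $\mathcal T$, we have $\xi=\xi'$ exactly when $*$ is $r$-persistent. Summing over the candidates $c$ and using Lemma 4(3), we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_c\Big(\mathbb P(\xi=c\mid G)-\frac1L\Big)^2\Big]=\mathbb P(\mathcal T,\ \xi=\xi')-\frac{\mathbb P(\mathcal T)}L\to0. \tag{6}$$

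On $\mathcal T$, Definition 4 starts exactly one walk at each of the $n$ top coalitions, and no others. The first $r$ coalitions of these walks form a uniformly random candidate.

**Step 2. Passing to the tree.** Mark a coalition $S$ with $\mathbf 1_{1\in S}-\mathbf 1_{2\in S}$. Given $\mathcal T$, the coalitions within distance $r$ of $*$ form a uniform sample without replacement. Their marks therefore converge to the independent marks of Section 4.2.

The probability that some criterion has only zero marks in its top $r$ coalitions is at most $n2^{-r}$. Given $\mathcal T$, the same bound holds for the walks. Outside these events, the first $r$ coalitions decide whom each criterion and each walk supports. Using (6), and letting first $m\to\infty$ and then $r\to\infty$, we get $\mathbb E|Qf-b|\to0$. In the same way, $b$ converges in distribution to

$$b_\infty:=2^{-n}\Big(\prod_i(1+\zeta_i)-\prod_i(1-\zeta_i)\Big).$$

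Both products have mean $1$, so $\mathbb E|b_\infty|=2^{1-n}(1-2\epsilon_n)$.

If $R$ satisfies WCUT, then

$$\mathbb E[f_Rf]=\mathbb E[f_R\,Qf]=\mathbb E[f_Rb]+o(1)\le\mathbb E|b|+o(1),$$

with equality for $R=R^{RW}$. This proves both claims about accuracy.

**Step 3. The size of $\epsilon_n$.** The minimum in the definition of $\epsilon_n$ vanishes unless all $n$ roots are marked $0$. Hence

$$2^{n+1}\epsilon_n=\mathbb E\min\Big\{\prod_i(1+W_i),\ \prod_i(1-W_i)\Big\},$$

where the $W_i$ are independent and each is an average of $n$ independent copies of $\zeta$. The minimum is at most $\prod_i(1-W_i^2)^{1/2}\le1$. It is positive when every root has children marked $1$ and $-1$. Thus $0<\epsilon_n\le2^{-n-1}$.

We have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\frac12+\frac1{2n}\mathbb E\zeta^2$, so $\mathbb E\zeta^2=n/(2n-1)$. Since $|\zeta|\le1$, we also have $\mathbb EW_i^4=O(n^{-2})$.

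Now let $n\to\infty$. By the central limit theorem, $\sum_iW_i$ converges in distribution to a centered Gaussian variable $W$ of variance $1/2$. In probability, $\sum_iW_i^2\to1/2$ and $\sum_i|W_i|^3\to0$. Expanding the logarithms and using bounded convergence, we conclude that

$$2^{n+1}\epsilon_n\to\mathbb E\,e^{-|W|-1/4}=2\,\Phi(-1/\sqrt2).\qquad∎$$

## Appendix B. Independence of the assumptions

**Proposition 2.** *None of NT, WCUT and noise stability can be dropped from Corollary 1. Both statements of Theorem 3 fail for $n=2$, even for transitive solutions satisfying CUT and NT.*

*Proof.* A constant linear order on $X$ satisfies WCUT and is noise stable. The total Borda rule satisfies NT and is noise stable. Random-walk Lex-cel satisfies NT and WCUT. None of the three declares $1$ and $2$ indifferent with probability tending to $1$. For the last two, this follows from Proposition 1 and Theorem 4.

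Now let $n=2$, let $F$ be the total Borda rule, and put $R:=F^\circ$. Then $R$ is transitive and satisfies CUT and NT, and $f_R(\pi)$ is always either $f_F(\pi)$ or $0$. By Theorem 2 and Proposition 1,

$$\liminf_m\mathbb E[f_R(\pi)f_F(\pi)]\ge2-\theta>0,$$

and

$$\liminf_m\mathbb E[f_R(\pi)f_R(\pi^\varepsilon)]\ge3-2\theta-2\limsup_m\mathbb P\big(f_F(\pi)\ne f_F(\pi^\varepsilon)\big).$$

The last expression exceeds $1/2$ when $\varepsilon$ is small. ∎
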